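\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{mathtools}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Pairs}{\mathcal{P}}
\newcommand{\Low}{\mathcal{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Truthfulness of the DMI mechanism against joint-task peers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  \citet{frongillo2026joint} showed that truthful reporting is a best response among \emph{joint-task} strategies in the Determinant Mutual Information (DMI) mechanism, provided that tasks are i.i.d.\ and peers treat them one at a time.
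  We study what remains without either hypothesis.
  When each agent sees the $T$ tasks in a private random order, the expected payment of any report is a multiple of the truthful payment, by a factor in $[-1,1]$ that depends on neither the prior nor the peers.
  This identity determines exactly which peers make truthfulness a best response.
  It also restores dominance: if agents may decline to participate, an entry fee of relative size $O(T^{-2})$ makes every report other than a relabeling of the truth strictly dominated, for all priors and all joint-task peers.
  Both the random order and the option to decline are necessary.
  Finally, we show that some mechanism combines this guarantee with participation if and only if each agent's joint signal matrix with their peers has full \emph{nonnegative} rank, a condition that admits priors on which DMI pays nothing.
\end{abstract}

\section{Introduction} \label{sec:intro}

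In multi-task peer prediction, agents label a common batch of $T$ tasks with one of $C$ choices, and are paid by comparing their answers.
The Determinant Mutual Information (DMI) mechanism of \citet{kong2020dominantly,kong2024dominantly} needs no knowledge of the prior and only $2C$ tasks.
It makes truthfulness a dominant strategy, as long as everyone is \emph{consistent}, meaning that they apply one fixed rule independently to each task.

An agent who sees the whole batch need not be consistent.
\citet{frongillo2026joint} proves that, for i.i.d.\ tasks, no \emph{joint-task} strategy does better than the truth against consistent peers, and gives an example in which the conclusion fails against a joint-task peer.
The guarantee is therefore one-sided.
A grader learns that grading on a curve does not pay, but learns nothing about what to do if the other graders use a curve.
We ask what can be guaranteed against arbitrary peers.

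We answer this question when tasks are \emph{shuffled}, that is, shown to each agent in a private random order.
For every prior on the batch and all peer strategies, the expected DMI payment of a report is the truthful payment times a factor in $[-1,1]$ determined by the agent's own signals and report (Theorem~\ref{thm:general}).
Truthfulness is thus a best response exactly when its expected payment is nonnegative.
We deduce a necessary and sufficient condition on the peers for this to hold under all i.i.d.\ priors.
Consistent peers satisfy the condition, which recovers the main theorem of \citet{frongillo2026joint}, and so do peers who grade on a curve (Remark~\ref{rem:peers}).
Against the remaining peers a lie can be profitable, but only slightly.
A small entry fee then makes DMI \emph{lie-proof}: every report that is not a relabeling of the truth is strictly dominated by a lottery between telling the truth and declining to participate (Theorem~\ref{thm:fee}).
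This statement is exact, and makes no assumption on the prior or the peers.
Dominance is impossible without the option to decline, and also without the shuffle (Proposition~\ref{prop:necessity}).

We start in \S~\ref{sec:binary} with $C=2$ and $T=4$, where every lie earns either $0$ or $-\tfrac12$ times the truthful payment.
The general case, in \S~\ref{sec:general}, rests on a sign-reversing symmetry of the payment and a spectral bound on the factor.
In \S~\ref{sec:rank} we turn to arbitrary mechanisms, and characterize the priors under which a lie-proof mechanism can attract participation (Theorem~\ref{thm:rank}).
The criterion is full nonnegative rank, and a single detail-free mechanism works for all such priors once $T$ is large enough.
For natural priors it needs polynomially many tasks in $C$, where DMI with the fee needs exponentially many.

The closest earlier result is that of \citet{frongillo2026joint}, whose Cauchy--Binet expansion we use; its binary case appears in \citet{frongillo2025peer}.
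Random task order is a standard device \citep{shnayder2016informed}.
\citet{zheng2021limits} and \citet{zhang2023multitask} treat non-consistent strategies in other mechanisms; their guarantees concern the truthful equilibrium and its payoff, whereas ours concern dominance.
\citet{aznag2026sample} study the order-invariant version of the binary DMI payment as an estimator.
\citet{kong2026limits} shows that, with two agents and finitely many tasks, an expected payment that vanishes under independence and never rewards garbling must vanish on all singular priors.
Theorem~\ref{thm:rank} shows how far the option to decline gets around this obstruction.

\section{Setting} \label{sec:setting}

Our model is that of \citet{frongillo2026joint}, extended to allow general priors, shuffling, and declining.

\subsection{Tasks, signals, and strategies}

We have $n\ge2$ agents, $T$ tasks, and labels $\C=[C]$ with $C\ge2$.
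Agent $i$ has a signal vector $S_i\in\C^T$.
A \emph{prior} is any distribution of $(S_1,\dots,S_n)$.
It is \emph{i.i.d.}\ with law $U\in\Delta(\C^n)$ if the tuples $(S_1^t,\dots,S_n^t)$, $t\in[T]$, are independent draws from $U$.

A \emph{joint-task strategy} is a map $\sigma:\C^T\to\Delta(\C^T)$.
It is \emph{consistent} if it applies one kernel $\hat\sigma:\C\to\Delta(\C)$ independently to every coordinate, and \emph{truthful} if it returns its input.
A \emph{relabeling} of $s\in\C^T$ is a vector $(\pi(s^t))_{t\in[T]}$, where $\pi$ is a permutation of $\C$.
We call any other vector a \emph{lie} at $s$.
For a permutation $\gamma$ of $[T]$, we write $x\gamma$ for the vector $(x^{\gamma(t)})_{t\in[T]}$.

\subsection{Shuffling and declining}

\begin{definition}[Shuffle] \label{def:shuffle}
  Let $\Gamma$ be a group of permutations of $[T]$.
  A $\Gamma$-\emph{shuffle} draws hidden $\gamma_1,\dots,\gamma_n\in\Gamma$ uniformly, independently of each other and of the signals.
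  Agent $i$ observes only $X_i:=S_i\gamma_i$.
  If they submit $r\in\C^T$, it is recorded as $R_i:=r\gamma_i^{-1}$.
\end{definition}

A \emph{mechanism} consists of a group $\Gamma$ and, for each agent, a payment that is a function of the recorded actions.
Given a prior and peer strategies, let $V_i(r\mid s)$ be the expected payment to agent $i$ for submitting $r$ after observing $X_i=s$.
We consider only those $s$ that have positive probability.

In a mechanism \emph{with fee} $f\ge0$, each agent has one more action, available after observing $X_i$: they may \emph{decline}, and receive zero.
An agent who reports receives their payment minus $f$.
The mechanisms we construct record a declining peer as having reported $(1,\dots,1)$, so that to the other agents, declining is just one more joint-task behavior.

\begin{definition}[Lie-proof] \label{def:lie-proof}
  A mechanism with fee $f$ is \emph{lie-proof} if for every agent $i$, every $s\in\C^T$, and every lie $r$ at $s$, there is $\theta\in[0,1]$ such that
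  \[
    V_i(r\mid s)-f \;<\; \theta\,\bigl(V_i(s\mid s)-f\bigr)
  \]
  for all priors and all strategies of the peers.
\end{definition}

In words, $r$ is strictly dominated by reporting truthfully with probability $\theta$ and declining otherwise.
Whatever an agent believes, if they participate then their report reveals exactly which tasks gave them the same signal.

Let $\Gamma_s:=\{\tau\in\Gamma:s\tau=s\}$.
From the viewpoint of agent $i$, let $Y_j:=R_j\gamma_i$ be the report of peer $j$ in the order that $i$ sees, and let $Y:=(Y_j)_{j\ne i}$.

\begin{lemma}[Symmetry] \label{lem:symmetry}
  For any prior and any strategies, the following hold.
  \begin{enumerate}
    \item[(a)] Given $X_i=s$, the arrays $Y$ and $Y\tau$ have the same law for every $\tau\in\Gamma_s$.
    \item[(b)] The law of $R_j$ given all signals depends only on $S_j$. For $\tau\in\Gamma$, the law of $R_j$ when $S_j=x\tau$ is the law of $R_j\tau$ when $S_j=x$.
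  \end{enumerate}
\end{lemma}

\begin{proof}
  The permutation $\gamma_i$ is independent of $(S_i,R_{-i})$ and has the same law as $\gamma_i\tau$.
  Hence $(X_i,Y)$ and $(X_i\tau,Y\tau)$ have the same law.
  For $\tau\in\Gamma_s$ we have $X_i\tau=s$ if and only if $X_i=s$, which gives (a).
  For (b), when $S_j=x\tau$ the peer observes $x\gamma'$, where $\gamma':=\tau\gamma_j$ is uniform, and a submission $r$ is recorded as $r\gamma_j^{-1}=(r\gamma'^{-1})\tau$.
\end{proof}

\subsection{The DMI mechanism}

Fix blocks $[T]=T_1\sqcup T_2$, each of size at least $C$.
For $x,y\in\C^T$ let $M_\ell(x,y):=\sum_{t\in T_\ell}\ones_{x^t}\ones_{y^t}^\top$, where $\ones_c$ is a standard basis vector.
The DMI mechanism pays agent $i$
\begin{equation} \label{eq:dmi}
  \sum_{j\ne i}\det M_1(R_i,R_j)\cdot\det M_2(R_i,R_j)~.
\end{equation}

\begin{definition}[Shuffled DMI] \label{def:shuffled-dmi}
  Under the \emph{block shuffle}, $\Gamma$ consists of the permutations preserving $T_1$ and $T_2$, and the payment is~\eqref{eq:dmi}.
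  Under the \emph{full shuffle}, $\Gamma$ consists of all permutations, and the payment is the average of~\eqref{eq:dmi} over all partitions with the same block sizes.
\end{definition}

In expectation, the averaging is the same as drawing the partition at random once the reports are in.
In both cases, applying the same element of $\Gamma$ to all reports leaves the payment unchanged.
We may therefore compute $V_i(r\mid s)$ from $r$ and $Y$.

\section{Binary reports} \label{sec:binary}

We first take $\C=\{H,L\}$ and $T=4$, under the full shuffle.

\begin{theorem} \label{thm:binary}
  Let $C=2$ and $T=4$.
  For every prior, all peer strategies, and every lie $r$ at $s$,
  \[
    V_i(r\mid s)\in\bigl\{0,\,-\tfrac12V_i(s\mid s)\bigr\}
    \qquad\text{and}\qquad
    V_i(r\mid s)\le\tfrac{n-1}{6}~.
  \]
\end{theorem}

\begin{corollary} \label{cor:binary}
  For $C=2$ and $T=4$, fully shuffled DMI with fee $f$ is lie-proof if and only if $f>(n-1)/6$.
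\end{corollary}

\subsection{Proof of Theorem~\ref{thm:binary}}

Call a vector \emph{balanced} if it contains each label twice.
A balanced vector splits the four tasks into two pairs, which we call its \emph{pairing}; there are three pairings.
Averaging~\eqref{eq:dmi} over the partitions, peer $j$ contributes $0$ unless both reports are balanced.
If both are, the contribution is $\tfrac23$ when the pairings agree and $-\tfrac13$ when they differ.

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
  If $s$ is unbalanced, it has three equal entries, so $\Gamma_s$ permutes the three pairings transitively.
  By Lemma~\ref{lem:symmetry}(a), the three are equally likely for $Y_j$, and every report earns $0$.

  If $s$ is balanced, swapping its two $H$ tasks fixes the pairing of $s$ and exchanges the other two.
  So $Y_j$ has the pairing of $s$ with some probability $a_j$, and each other pairing with a common probability $b_j\le\frac12$.
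  The truth earns $\frac23\sum_j(a_j-b_j)$, and an unbalanced lie earns $0$.
  A balanced lie has a different pairing from $s$, and earns $\frac13\sum_j(b_j-a_j)\le(n-1)/6$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
  If $f>(n-1)/6$, take $\theta=0$.
  Conversely, let all agents have the same balanced signal vector, and let every peer report a pairing different from the one they see.
  Then $a_j=0$ and $b_j=\frac12$, so a balanced lie earns $(n-1)/6$ while the truth earns a negative amount.
\end{proof}

\subsection{Necessity of shuffling and declining} \label{sec:necessity}

The last proof shows that shuffling alone does not make truthfulness dominant in DMI.
No change of payment rule would help, for any $C$.

\begin{lemma} \label{lem:twins}
  Fix a lie-proof mechanism, a prior, and peer strategies.
  Suppose that $s$ and $s'$ contain different numbers of distinct labels, and $V_i(\cdot\mid s)=V_i(\cdot\mid s')$.
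  Then $V_i(r\mid s)<f$ for all $r$.
\end{lemma}

\begin{proof}
  Let $r$ maximize the common function.
  It is a lie at one of the two vectors, say $s$.
  Then $V_i(r\mid s)-f<\theta(V_i(s\mid s)-f)\le\theta(V_i(r\mid s)-f)$, which forces $V_i(r\mid s)<f$.
\end{proof}

\begin{proposition} \label{prop:necessity}
  Let $T\ge2$.
  \begin{enumerate}
    \item[(a)] Take any mechanism in which agents cannot decline, and an i.i.d.\ prior under which agent $i$ sees every label with positive probability. If truthfulness is a best response for $i$ against all peer strategies, then so is every other strategy.
    \item[(b)] In a lie-proof mechanism with trivial $\Gamma$, declining is strictly dominant.
  \end{enumerate}
\end{proposition}

\begin{proof}
  For (a), suppose first that the peers report uniformly at random.
  As $\gamma_i$ is independent of $X_i$, the value $V_i(r\mid s)$ does not depend on $s$.
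  Every $r$ is a possible signal vector, so truthfulness implies that it does not depend on $r$ either.
  Now $V_i(s\mid s)-V_i(r\mid s)$ is nonnegative for each profile of deterministic peer strategies.
  Its average over all such profiles is its value against uniform reports, namely zero.
  It therefore vanishes for every deterministic profile, and so for every profile.

  For (b), fix any actions of the peers, and let them take those actions regardless of their signals.
  Under a prior with full support, $V_i(r\mid s)$ is then the payment for $r$ against those actions, for every $s$.
  By Lemma~\ref{lem:twins} it is less than $f$.
\end{proof}

\section{General setting} \label{sec:general}

We now allow any $C\ge2$ and any block sizes $|T_1|,|T_2|\ge C$.
For $J\subseteq[T]$ with $|J|=C$, let $A_J(x)$ be the matrix with columns $\ones_{x^t}$, $t\in J$, in increasing order of $t$, and set
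\[
  \chi_J(x,y):=\det A_J(x)\cdot\det A_J(y)~.
\]
Call $J$ a \emph{transversal} of $x$ if $x$ takes all $C$ values on $J$.
If $J$ is a transversal of both $x$ and $y$, then $\chi_J(x,y)$ is the sign of the permutation $x^t\mapsto y^t$, $t\in J$; otherwise it is zero.
As in \citet{frongillo2026joint}, the Cauchy--Binet formula gives $\det M_\ell(x,y)=\sum_{J\subseteq T_\ell}\chi_J(x,y)$.
The payment to agent $i$ is thus $\alpha\sum_{j\ne i}\Psi(R_i,R_j)$, where
\[
  \Psi(x,y):=\sum_{(J,J')\in\Pairs}\chi_J(x,y)\,\chi_{J'}(x,y)~.
\]
Under the block shuffle, $\Pairs$ is the set of pairs of $C$-sets with $J\subseteq T_1$ and $J'\subseteq T_2$, and $\alpha=1$.
Under the full shuffle, $\Pairs$ is the set of all ordered pairs of disjoint $C$-sets, and $\alpha>0$ is the probability that a random partition puts $J$ in the first block and $J'$ in the second.

\begin{definition}[Fidelity] \label{def:fidelity}
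  Let $N(s):=\Psi(s,s)$, the number of pairs in $\Pairs$ consisting of two transversals of $s$.
  The \emph{fidelity} of $r$ to $s$ is $\rho(s,r):=\Psi(s,r)/N(s)\in[-1,1]$, or $0$ if $N(s)=0$.
  The fidelity of peer $j$ at $x$ is $\lambda_j(x):=\E[\rho(x,R_j)\mid S_j=x]$.
\end{definition}

By Lemma~\ref{lem:symmetry}(b), $\lambda_j$ is determined by the strategy of $j$ alone, and $\lambda_j(x\tau)=\lambda_j(x)$ for $\tau\in\Gamma$.
Our main results for DMI are the next two theorems.

\begin{theorem} \label{thm:general}
  Consider DMI under the block shuffle or the full shuffle, with no fee, and let the peers play any joint-task strategies.
  \begin{enumerate}
    \item[(a)] For every prior and all $s,r$, we have $V_i(r\mid s)=\rho(s,r)\,V_i(s\mid s)$. In particular, truthfulness is a best response at $s$ if and only if $V_i(s\mid s)\ge0$.
    \item[(b)] Truthfulness is a best response for agent $i$ under every i.i.d.\ prior if and only if $\lambda_j(x)\ge0$ for all $j\ne i$ and $x\in\C^T$.
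  \end{enumerate}
\end{theorem}

For an i.i.d.\ prior, let $U_{ij}$ be the $C\times C$ joint distribution matrix of $(S_i^t,S_j^t)$.

\begin{theorem} \label{thm:fee}
  Fully shuffled DMI is lie-proof with the fee
  \[
    f=2(n-1)\,\alpha\,\Bigl(\frac{T}{C-1}\Bigr)^{2C-2}~.
  \]
  Moreover, fix an i.i.d.\ law $U$ such that every $i$ has a peer $j$ with $\det U_{ij}\ne0$.
  Then there is a Bayes--Nash equilibrium in which all agents participate and report truthfully with probability $1-e^{-\Omega(T)}$.
\end{theorem}

\subsection{Factorization} \label{sec:factorization}

The key step is the following identity.
It needs no independence across tasks, only symmetry among tasks with the same signal.

\begin{lemma}[Factorization] \label{lem:factor}
  Let $Z$ be a random vector in $\C^T$ such that $Z\tau$ has the same law as $Z$ for all $\tau\in\Gamma_s$.
  Then $\E\Psi(r,Z)=\rho(s,r)\E\Psi(s,Z)$ for every $r$.
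\end{lemma}

\begin{proof}
  Fix $(J,J')\in\Pairs$.
  If $J$ is not a transversal of $s$, two of its tasks have the same signal, and their transposition $\tau$ lies in $\Gamma_s$.
  Replacing $Z$ by $Z\tau$ swaps two columns of $A_J(Z)$, and leaves $A_{J'}(Z)$ unchanged because $J\cap J'=\emptyset$.
  Hence $\E[\chi_J(r,Z)\chi_{J'}(r,Z)]=0$.
  The same holds if $J'$ is not a transversal.

  If both are transversals, then $\det A_J(s)=\pm1$, so $\chi_J(r,Z)=\chi_J(s,r)\chi_J(s,Z)$, and likewise for $J'$.
  The group $\Gamma_s$ acts transitively on such pairs: match the tasks of one pair to those of another according to their signals, and extend to a permutation within each signal class (and each block, for the block shuffle).
  Since $\chi_J(s,Z\tau)=\chi_{\tau(J)}(s,Z)$ for $\tau\in\Gamma_s$, the number $\kappa:=\E[\chi_J(s,Z)\chi_{J'}(s,Z)]$ is the same for all these pairs.
  Summing gives $\E\Psi(r,Z)=\kappa\,\Psi(s,r)$, and in particular $\E\Psi(s,Z)=\kappa N(s)$.
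  If $N(s)=0$, both expectations are zero.
\end{proof}

Under the block shuffle, swapping two labels in one block has fidelity $-1$ whenever $N(s)>0$.
The full shuffle rules out very negative fidelities.
Let $h_a$ be the number of tasks with $s^t=a$, and let $K_{ac}$ be the number with $(s^t,r^t)=(a,c)$.
For the full shuffle, $N(s)=\prod_a h_a(h_a-1)$.

\begin{lemma} \label{lem:spectral}
  Under the full shuffle, suppose $h:=\min_a h_a\ge2$, and let $\hat K_{ac}:=K_{ac}/h_a$.
  Then
  \[
    \rho(s,r)\;\ge\;(\det\hat K)^2-\frac1{h-1}~,
  \]
  and $\rho(s,r)=1$ if and only if $r$ is a relabeling of $s$.
\end{lemma}

\begin{proof}
  The transversals of $s$ form the product set $\prod_a\{t:s^t=a\}$, which we give the uniform measure.
  The function $\varphi(J):=\chi_J(s,r)$ satisfies $|\varphi|\le1$, and has mean $\det\hat K$ by the Leibniz formula.
  We have $\rho(s,r)=\langle\varphi,P\varphi\rangle$, where $P=\bigotimes_aP_a$ and $P_a$ is the Markov operator that moves to a uniformly random \emph{other} task with signal $a$.
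  Each $P_a$ is symmetric, with eigenvalue $1$ on constants and $-1/(h_a-1)$ on their orthogonal complement.
  So $P$ fixes constants, and its other eigenvalues have absolute value at most $1/(h-1)$.
  Splitting $\varphi$ into its mean and the remainder gives the inequality.

  A relabeling makes $\varphi$ a constant $\pm1$, so $\rho=1$.
  Conversely, if $\rho=1$ then $\varphi$ never vanishes, because every transversal is disjoint from some other one.
  Tasks with different signals thus get different reports.
  As there are $C$ signals and only $C$ labels, $r$ is a relabeling.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

We apply Lemma~\ref{lem:factor} twice, first to the agent and then to each peer.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
  We have $V_i(r\mid s)=\alpha\sum_{j\ne i}\E[\Psi(r,Y_j)\mid X_i=s]$, so the identity in (a) follows from Lemmas~\ref{lem:symmetry}(a) and~\ref{lem:factor}.
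  If $V_i(s\mid s)\ge0$, the truth is optimal because $\rho\le1$.
  Otherwise it is beaten by a constant report, which earns $0$.

  For (b), condition on all signals.
  By Lemma~\ref{lem:symmetry}(b), we may apply Lemma~\ref{lem:factor} with $(S_j,S_i,R_j)$ in place of $(s,r,Z)$.
  This gives
  \begin{equation} \label{eq:peer}
    \E[\Psi(S_i,R_j)\mid S_1,\dots,S_n]=\lambda_j(S_j)\,\Psi(S_i,S_j)~.
  \end{equation}
  Both $\lambda_j$ and $\Psi$ are $\Gamma$-invariant, and under an i.i.d.\ prior $(S_i\gamma_i,S_j\gamma_i)$ has the law of $(S_i,S_j)$.
  Hence
  \[
    V_i(s\mid s)=\alpha\sum_{j\ne i}\E[\lambda_j(S_j)\Psi(s,S_j)\mid S_i=s]~.
  \]
  This is zero if $N(s)=0$.
  Otherwise all labels are possible for $i$, and we let $Q_j$ be the matrix with entries $\Pr[S_j^t=c\mid S_i^t=a]$.

  Fix a pair $(J,J')\in\Pairs$ of transversals of $s$, and let $S_j^{J,J'}$ be $S_j$ with its entries on $J\cup J'$ overwritten by those of $s$.
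  Whenever $\chi_J(s,S_j)\chi_{J'}(s,S_j)\ne0$, the vectors $S_j$ and $S_j^{J,J'}$ differ by permutations within $J$ and within $J'$, so $\lambda_j$ takes the same value on them.
  Given $S_i=s$, the variables $\chi_J(s,S_j)$, $\chi_{J'}(s,S_j)$, and $S_j^{J,J'}$ depend on disjoint sets of tasks and are independent.
  The first two have mean $\det Q_j$ by the Leibniz formula.
  Therefore
  \begin{equation} \label{eq:value}
    V_i(s\mid s)=\alpha\sum_{j\ne i}(\det Q_j)^2\sum_{(J,J')}\E\bigl[\lambda_j(S_j^{J,J'})\bigm|S_i=s\bigr]~,
  \end{equation}
  where the inner sum runs over the $N(s)$ pairs of transversals.

  If all fidelities $\lambda_j$ are nonnegative, so is~\eqref{eq:value}, and (a) applies.
  If $\lambda_j(x)<0$, let $S_i=S_j$ be uniform, and let the other signals be independent of them.
  Then $Q_j$ is the identity and the other matrices have rank one, so $V_i(x\mid x)=\alpha N(x)\lambda_j(x)<0$.
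\end{proof}

\begin{remark}[Peers with nonnegative fidelity] \label{rem:peers}
  A consistent peer has $\lambda_j(x)=(\det\hat\sigma_j)^2$ whenever $N(x)>0$.
  A peer who \emph{grades on a curve}, in the sense that $x^t<x^{t'}$ implies $r^t\le r^{t'}$, has every $\chi_J(x,r)\in\{0,1\}$, and so $\lambda_j\ge0$.
  The same is true of a peer who only inflates, meaning $r^t\ge x^t$ for all $t$.
  In both cases the details may depend on the whole batch in any way.

  Theorem~\ref{thm:general} also applies to the original, unshuffled mechanism.
  Suppose the prior is i.i.d.\ and each peer's strategy commutes with permutations within blocks, as consistent strategies do.
  Then the law of $(S_i,R_{-i})$ is invariant under these permutations, and the block shuffle does not change $V_i$.
  Taking consistent peers in (b) gives the main theorem of \citet{frongillo2026joint}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:fee}}

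The participation claim needs an argument, since an agent with an unusual batch may decline, which may lead others to decline in turn.
The next lemma bounds this cascade, by a simple form of the critical path argument of \citet{kajii1997robustness}.

\begin{lemma}[Participation] \label{lem:participation}
  Consider a lie-proof mechanism in which an agent's payment is unchanged by relabeling their report, and payments net of the fee are always at least $-b$, where $b>0$.
  Let $E$ be an event, determined by the signals, on which each agent nets at least $2nb$ if all report truthfully.
  Then there is a Bayes--Nash equilibrium in which all agents report truthfully with probability at least $1-2\Pr[E^c]$.
\end{lemma}

\begin{proof}
  A \emph{type} is a pair $(i,s)$ with $\Pr[X_i=s]>0$.
  Start with $F=E$ and all types active.
  As long as some active type has $\Pr[F\mid X_i=s]<1/(2n)$, deactivate it and remove the event $\{X_i=s\}$ from $F$.
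  Let $\beta:=\Pr[F^c]$ when this process ends.
  Each step lowers $\Pr[F]$ by at most $\Pr[X_i=s]/(2n)$.
  For each $i$, the removed events $\{X_i=s\}$ are disjoint and lie in the final $F^c$.
  Hence $\beta\le\Pr[E^c]+n\cdot\beta/(2n)$, that is, $\beta\le2\Pr[E^c]$.

  Require the active types to be truthful, and let the others play an equilibrium of the resulting finite game.
  On $F$, everyone is active and $E$ holds.
  So an active type nets at least $\frac1{2n}\cdot2nb-(1-\frac1{2n})b>0$ from the truth.
  The truth is then better than declining and, by lie-proofness, better than every lie; relabelings tie with it.
  The profile is thus an equilibrium of the original game.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fee}]
  Let $r$ be a lie at $s$, and write $\rho:=\rho(s,r)$.
  By Lemma~\ref{lem:spectral} and Definition~\ref{def:fidelity}, $\rho<1$.
  If $\rho\ge0$, Theorem~\ref{thm:general}(a) gives
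  \[
    V_i(r\mid s)-f=\rho\,V_i(s\mid s)-f<\rho\,\bigl(V_i(s\mid s)-f\bigr)~,
  \]
  so we can take $\theta=\rho$.

  If $\rho<0$, then $h\ge2$.
  Applying Lemma~\ref{lem:spectral} to $r$, and to each realization of each $Y_j$, gives $\rho\ge-1/(h-1)$ and $V_i(s\mid s)\ge-(n-1)\alpha N(s)/(h-1)$.
  With $a_0$ a least frequent label of $s$,
  \[
    V_i(r\mid s)\le\frac{(n-1)\alpha N(s)}{(h-1)^2}
    =(n-1)\alpha\,\frac{h}{h-1}\prod_{a\ne a_0}h_a(h_a-1)<f~,
  \]
  by the AM--GM inequality.
  So we can take $\theta=0$.

  For participation, Lemma~\ref{lem:spectral} shows that $\Psi\ge-T^{2C-1}$ everywhere.
  Net payments are therefore at least $-b$, where $b:=f+(n-1)\alpha T^{2C-1}=O(\alpha T^{2C-1})$.
  Let $E$ be the event that the empirical distribution of the $T$ signal tuples is within a sufficiently small constant distance of $U$.
  Hoeffding's inequality gives $\Pr[E^c]=e^{-\Omega(T)}$.
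  If $\det U_{ij}\ne0$, then on $E$ the pair $(s,r)=(S_i,S_j)$ has $h=\Omega(T)$ and $|\det\hat K|=\Omega(1)$, so $\Psi(S_i,S_j)=\Omega(T^{2C})$ by Lemma~\ref{lem:spectral}.
  For large $T$, each agent thus nets at least $2nb$ on $E$, and Lemma~\ref{lem:participation} applies.
\end{proof}

\begin{remark}[Size of the fee] \label{rem:fee}
  Under an i.i.d.\ prior, the truthful profile pays $\alpha\frac{T!}{(T-2C)!}\sum_{j\ne i}(\det U_{ij})^2$ in expectation.
  For fixed $U$ as in Theorem~\ref{thm:fee}, the fee is an $O(T^{-2})$ fraction of this.

  The fee cannot be much smaller.
  Let $T=2+2k(C-1)$, and let $s$ contain label $1$ twice and every other label $2k$ times.
  Consider the lie $r$ that splits each of the signals $1$ and $2$ evenly between the reports $1$ and $2$, and is truthful elsewhere.
  It has $\rho=-k/(4k-2)\le-\frac14$.
  If all agents have signal vector $s$ and the peers lie in this way, then by~\eqref{eq:peer} the truth earns $(n-1)\alpha N(s)\rho<0$, while the lie earns
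  \[
    (n-1)\alpha N(s)\rho^2\;\ge\;\tfrac18(n-1)\alpha\bigl(2k(2k-1)\bigr)^{C-1}~.
  \]
  Any lie-proof fee must exceed this amount, so ours is optimal within a factor $16+o(1)$ as $k\to\infty$.
\end{remark}

\section{Beyond the determinant} \label{sec:rank}

By~\eqref{eq:value}, DMI pays nothing in expectation when the matrices $U_{ij}$ are singular.
We now determine the priors under which \emph{any} lie-proof mechanism can attract participation.

For an i.i.d.\ law $U$, let $U_i$ be the $C\times C^{n-1}$ joint distribution matrix of $S_i^t$ and the tuple $S_{-i}^t$.
The \emph{nonnegative rank} $\rank_+W$ is the least number of nonnegative rank-one matrices that sum to $W$ \citep{cohen1993nonnegative}.
Let $\Low$ be the cone of nonnegative $C\times C^{n-1}$ matrices with $\rank_+W<C$.
For a nonnegative matrix $M$ of this shape, with rows $M_c$ and row sums $m_c$, define
\[
  D(M):=\inf_{W\in\Low}\sum_{c:\,m_c>0}\frac{\|M_c-W_c\|^2}{m_c}~,
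  \qquad
  B(M):=\sum_{c:\,m_c>0}\frac{\|M_c\|^2}{m_c}~,
\]
where the norm is Euclidean.
The term $B$ is the familiar value of information under the quadratic score, up to a term depending only on the peers; see, e.g., \citet{aznag2026sample}.

\begin{definition}[Rank mechanism] \label{def:rank-mech}
  The \emph{rank mechanism} uses the full shuffle and the fee $f=2\sqrt T+2$.
  It pays agent $i$
  \[
    G(M):=D(M)+B(M)/\sqrt T~,
  \]
  where $M_{c,y}$ is the number of tasks on which $i$ reports $c$ and the peers report the tuple $y$.
\end{definition}

\begin{theorem} \label{thm:rank}
  The rank mechanism is lie-proof for all $T\ge C^2$.
  Moreover, the following hold for every i.i.d.\ law $U$.
  \begin{enumerate}
    \item[(a)] Suppose $\rank_+U_i=C$ for all $i$. Then $d:=\min_iD(U_i)>0$, and for $T\ge(60n/d)^2$ the rank mechanism has a Bayes--Nash equilibrium in which all agents participate and report truthfully with probability at least $1-10nC/(dT)$.
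    \item[(b)] Suppose $\rank_+U_i<C$. Then in every lie-proof mechanism with $T\ge C$, declining is the unique best response of agent $i$, whatever they observe and whatever their peers do.
  \end{enumerate}
\end{theorem}

\begin{example} \label{ex:cycle}
  Let $n=2$ and $C=4$.
  Let $S_1^t$ be uniform, and let $S_2^t$ equal $S_1^t$ or $S_1^t+1\pmod4$ with equal probability.
  The joint matrix has rank $3$, so DMI pays zero in expectation.
  Its support has eight cells, and a rectangle inside the support has at most two, so its nonnegative rank is $4$.
  (This is the standard example separating the two ranks; see \citealp{cohen1993nonnegative}.)
  Part (a) therefore applies.
\end{example}

\subsection{Signal and noise in a lie}

A lie can raise $D$ or $B$ by adding sampling noise to the table.
It also lowers $B$ by blurring the signal.
We show that a single quantity controls both effects.
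With $h_a$ and $K_{ac}$ as in \S~\ref{sec:factorization}, and $m_c:=\sum_aK_{ac}$, let
\[
  \delta(s,r):=C-\sum_{a,c:\,K_{ac}>0}\frac{K_{ac}^2}{h_am_c}~.
\]
Since $K_{ac}\le m_c$, each $a$ contributes at most $1$ to the sum, so $0\le\delta\le C$.
If $\delta=0$, then $s$ uses all $C$ labels and each reported label comes from a single signal, so $r$ is a relabeling.
Hence $\delta>0$ for every lie.

\begin{lemma} \label{lem:drift}
  Fix $s$ and $r$, and let $\delta:=\delta(s,r)$.
  Let $M$ and $M'$ be the tables that $s$ and $r$ respectively form with the peer reports $Y$.
  Conditional on $X_i=s$ and on $M$,
  \[
    \E D(M')\le D(M)+\delta
    \qquad\text{and}\qquad
    \E B(M')\le B(M)-\delta D(M)+\delta~.
  \]
\end{lemma}

\begin{proof}
  Throughout, $a$ and $a'$ range over labels that occur in $s$, and $c$ over labels that occur in $r$.
  Let $q_a:=M_a/h_a$.
  The arrays $Y$ with a given table $M$ form one orbit of $\Gamma_s$, on which $Y$ is uniform by Lemma~\ref{lem:symmetry}(a).
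  So $M'_c$ is obtained by drawing $K_{ac}$ tasks without replacement from each signal class $a$, independently across classes.
  Its row sum is always $m_c$, and its mean is $\bar M_c:=\sum_aK_{ac}q_a$.

  \emph{Noise.}
  A class with $h_a\ge2$ contributes $K_{ac}\frac{h_a-K_{ac}}{h_a-1}(1-\|q_a\|^2)$ to $\E\|M'_c-\bar M_c\|^2$, and a class with $h_a=1$ contributes nothing.
  The entries of $q_a$ are multiples of $1/h_a$, so $\|q_a\|^2\ge1/h_a$.
  Hence
  \[
    \sum_c\frac{\E\|M'_c-\bar M_c\|^2}{m_c}
    \;\le\;\sum_{a,c}\frac{K_{ac}(h_a-K_{ac})}{h_am_c}\;\le\;\delta~,
  \]
  where the last step uses $\sum_{a,c}K_{ac}/m_c\le C$.
  Decomposing into mean and variance, for each fixed $W$ in the case of $D$, gives $\E B(M')\le B(\bar M)+\delta$ and $\E D(M')\le D(\bar M)+\delta$.

  \emph{The term $D$.}
  For $W\in\Low$, the matrix with rows $\bar W_c:=\sum_a(K_{ac}/h_a)W_a$, and zero rows elsewhere, is also in $\Low$.
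  By Jensen's inequality, $\|\bar M_c-\bar W_c\|^2/m_c\le\sum_aK_{ac}\|M_a-W_a\|^2/h_a^2$.
  Summing over $c$ and taking the infimum gives $D(\bar M)\le D(M)$.

  \emph{The term $B$.}
  The pairwise formula for a variance gives
  \begin{equation} \label{eq:loss}
    B(M)-B(\bar M)=\sum_c\sum_{a<a'}\frac{K_{ac}K_{a'c}}{m_c}\,\|q_a-q_{a'}\|^2~.
  \end{equation}
  We claim that this is at least $\delta D(M)$.
  If $s$ misses a label, then $M\in\Low$ and $D(M)=0$, so the claim holds.
  Otherwise, replace rows $a$ and $a'$ of $M$ by $h_a\bar q$ and $h_{a'}\bar q$, where $\bar q:=(M_a+M_{a'})/(h_a+h_{a'})$.
  The result has two proportional rows, so it lies in $\Low$.
  Using it as $W$ shows that $\|q_a-q_{a'}\|^2\ge(1/h_a+1/h_{a'})D(M)$.
  The claim now follows from~\eqref{eq:loss} and
  \[
    \sum_c\sum_{a<a'}\frac{K_{ac}K_{a'c}}{m_c}\Bigl(\frac1{h_a}+\frac1{h_{a'}}\Bigr)
    =\sum_{a,c}\frac{K_{ac}(m_c-K_{ac})}{h_am_c}=\delta~. \qedhere
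  \]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}

\begin{proof}[Proof of lie-proofness]
  Let $r$ be a lie at $s$.
  Set $\varepsilon:=1/\sqrt T$ and $\theta:=1-\varepsilon\delta(s,r)$.
  Since $0<\delta\le C\le\sqrt T$, we have $\theta\in[0,1)$.
  As $B(M)\le T$, we have $D(M)\ge G(M)-\sqrt T$.
  Lemma~\ref{lem:drift} then gives
  \begin{align*}
    \E[G(M')\mid X_i=s,\,M]
    &\le G(M)-\varepsilon\delta D(M)+(1+\varepsilon)\delta\\
    &\le\theta\,G(M)+(1-\theta)\bigl(2\sqrt T+1\bigr)\\
    &<\theta\,G(M)+(1-\theta)f~.
  \end{align*}
  The number $\theta$ does not depend on $M$, so averaging over $M$ gives Definition~\ref{def:lie-proof}.
\end{proof}

\begin{proof}[Proof of (a)]
  Each $W\in\Low$ can be written as $\sum_{z=1}^{C-1}u_zv_z^\top$ with $u_z\ge0$ and probability vectors $v_z$.
  A bound on $W$ bounds these factors, so $\Low$ is closed.
  The matrix $U_i$ lies outside $\Low$, and in particular has no zero row, so $d>0$.

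  Fix $i$.
  Let $p_c$ be the row sums of $U_i$, and set $\|W\|_p^2:=\sum_c\|W_c\|^2/p_c$.
  Replacing row $c$ of $U_i$ by zero gives a matrix in $\Low$, so
  \begin{equation} \label{eq:row}
    d\le\|(U_i)_c\|^2/p_c\le p_c~.
  \end{equation}
  In particular $d\le1/C$, so $T\ge C^2$ and the mechanism is lie-proof.

  Let $\hat U$ be the empirical version of $U_i$, with row sums $\hat p_c$.
  Let $E_i$ be the event that $\|\hat U-U_i\|_p^2<d/4$ and $\hat p_c\le2p_c$ for all $c$.
  We have $\E\|\hat U-U_i\|_p^2\le C/T$, so by Markov's inequality the first condition fails with probability at most $4C/(dT)$.
  By Chebyshev's inequality and~\eqref{eq:row}, the second fails with probability at most $C/(dT)$.

  On $E_i$, no row of $\hat U$ is zero, by~\eqref{eq:row}, and every $W\in\Low$ has $\|\hat U-W\|_p\ge\sqrt d/2$.
  Hence $D(\hat U)\ge d/8$.
  Under truthful reporting $M=T\hat U$, and so
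  \[
    G(M)\ge T\,D(\hat U)\ge Td/8\ge\tfrac{15}2n\sqrt T\ge(2n+1)f~,
  \]
  using $f\le3\sqrt T$ and $n\ge2$.
  Since $G$ is nonnegative and invariant under row permutations, Lemma~\ref{lem:participation} applies with $b=f$ and $E=\bigcap_iE_i$, where $\Pr[E^c]\le5nC/(dT)$.
\end{proof}

For the converse we split one label into two equivalent copies, a device that \citet{kong2026limits} also uses.

\begin{proof}[Proof of (b)]
  Normalizing a decomposition of $U_i$, we obtain i.i.d.\ latent variables $Z^t\in[C-1]$ such that $S_i^t$ and $S_{-i}^t$ are independent given $Z^t$.
  Fix the peers' strategies.
  Let $v_z(r)$ be the expected payment to $i$ for submitting $r$, given $Z\gamma_i=z$.
  By conditional independence, $V_i(r\mid s)$ is an average of values $v_z(r)$.
  It suffices to show that $v_z(r)<f$ for every possible $z$ and every $r$.

  Since $T\ge C$, some label $a$ occurs at least twice in $z$.
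  Consider a second i.i.d.\ prior, with the same joint law of $Z$ and $S_{-i}$.
  In it, the signal of agent $i$ is $Z^t$, except that each $a$ is independently replaced by $C$ with probability $\frac12$.
  Let $z'$ be $z$ with one occurrence of $a$ replaced by $C$.
  Under the second prior, both $z$ and $z'$ are possible observations, and $V_i(\cdot\mid z)=V_i(\cdot\mid z')=v_z$.
  As $z'$ has one more distinct label than $z$, Lemma~\ref{lem:twins} gives $v_z(r)<f$ for all $r$.
\end{proof}

\begin{remark}[Number of tasks] \label{rem:tasks}
  Let $n=2$ and let $S_1^t$ be uniform.
  Let $S_2^t$ copy it with probability $\beta>0$, and be independent and uniform otherwise.
  The smallest singular value of $U_i$ is $\beta/C$, so $d\ge\beta^2/C$, and $O(C^2/\beta^4)$ tasks suffice in Theorem~\ref{thm:rank}(a).
  For DMI, Theorem~\ref{thm:general}(a) and~\eqref{eq:value} bound every expected payment by $\alpha(T/C)^{2C}\beta^{2C-2}$.
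  With the fee of Theorem~\ref{thm:fee}, nobody participates unless $T>C\beta^{1-C}$.

  We do not claim that $D$ is efficiently computable, as nonnegative rank is NP-hard \citep{vavasis2009complexity}.
  If $\Low$ is replaced by the cone of matrices of ordinary rank less than $C$, then $D$ becomes a squared singular value.
  The proofs of lie-proofness and of (a) go through for priors with $\rank U_i=C$, and give the same task bound in this example.
\end{remark}

\begin{remark}[Other optimal strategies] \label{rem:other}
  In both of our lie-proof mechanisms, a relabeling earns the same as the truth, and the relabeling may depend on the batch.
  The profile in which everyone declines is also an equilibrium.
  What lie-proofness guarantees is that every report actually submitted, in any equilibrium and under any prior, is a relabeling of the truth.
  This relies on the model of Definition~\ref{def:shuffle}, in which an agent learns nothing about a task beyond its signal.
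\end{remark}

\end{document}
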